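\documentclass[10pt,reqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,tcolorbox,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dc}{\delta_{\square}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A bi-H\"older embedding of the graphon-signal space}
\author{Claude}
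\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing networks are Lipschitz continuous in the graphon-signal cut distance, uniformly over graphs of all sizes. We study the reverse inequality: how far apart can a stable encoder keep graph-signals whose cut distance is $\delta$? The classical bound, from homomorphism densities, is doubly exponentially small. We show that a polynomial bound is possible. A network with randomly marked nodes and two linear message passing layers defines a $1$-Lipschitz map of the whole graphon-signal space into $L^1$, under which inputs at distance $\delta$ stay at distance at least $\delta^{6+o(1)}$. No map into $L^1$ has an exponent smaller than $4$. The choice of output norm is essential. For Euclidean outputs, the best separation of a Lipschitz encoder of any architecture is $\exp(-\Theta(\delta^{-2}))$, and a Banach space allows polynomial separation if and only if it has no nontrivial type. The graphon-signal space does have a bi-H\"older embedding into Hilbert space, and the largest possible stability exponent is exactly $1/2$. We give two applications: 1) a single encoder from which every cut-Lipschitz task is read off by a head with polynomial Lipschitz constant, and 2) locality-sensitive hashing for the cut distance.
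\end{abstract}

\section{Introduction}

A graph neural network turns an attributed graph into a vector, and every later stage of a learning system sees the graph only through this vector. Two properties are therefore needed. The encoder should be \emph{stable}, so that similar graphs get close vectors, and \emph{separating}, so that dissimilar graphs get distant vectors. Since one network is applied to graphs of many sizes, neither property should deteriorate with the number of nodes.

Levie \cite{Levie} provided a setting for such statements. He introduced the cut distance between graph-signals of arbitrary sizes, showed that they form a dense subset of a compact space of \emph{graphon-signals}, and proved that message passing neural networks (MPNNs) are Lipschitz on this space. Morris et al.\ \cite[Challenge II.1]{Morris} observe that this is one side of a bi-Lipschitz inequality, and ask for explicit two-sided comparisons between graph metrics and feature metrics. Plain MPNNs cannot supply the other side for the cut distance, since they confuse regular graphs of equal density. This leaves the question of whether \emph{any} architecture can supply it, and at what price.

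In this paper we determine when the price is polynomial. Informally, our results are as follows.

\begin{tcolorbox}
(1) There is an explicit network that is Lipschitz from the cut distance to the $L^1$ norm, and keeps any two graph-signals at cut distance $\delta$ at least $\delta^{6+o(1)}$ apart. The exponent cannot be lowered below $4$.\newline
(2) Every Lipschitz encoder with Euclidean output brings some pair at cut distance at least $\delta$ to distance $\exp(-c/\delta^2)$, and this is sharp up to the value of $c$. Polynomial separation becomes possible exactly when stability is relaxed to a H\"older exponent of at most $1/2$.
\end{tcolorbox}

The encoder in (1) marks a few random nodes, records the densities of walks of lengths two and three between them, and adds Gaussian noise. The representation of the graph-signal is the probability density of this record. Its stability follows from Grothendieck's inequality. For separation, we turn a coupling of two records into an alignment of the two graphon-signals, one spectral scale at a time. The impossibility statements come from Hamming cubes, and their quotients by linear codes, which we find inside the graphon space.

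\paragraph{The problem with existing separation bounds.}
For metrics that are coarser than the cut distance, separation by MPNNs is proved in \cite{Boker,RJL} as a topological statement, without a rate. Universality results for higher-order models on graphons \cite{Herbst,Yao} likewise give no separation rate. Lower H\"older and bi-Lipschitz bounds are known for graphs with a bounded number of nodes \cite{Davidson,FSW}, with constants that depend on this bound. The best size-independent estimate for the cut distance that we know of in the literature is the inverse counting lemma \cite{BCLSV}, \cite[Lemma 10.32]{Lovasz}. It guarantees a gap of only $\exp(-\exp(C/\delta^2))$ between homomorphism densities. Table~\ref{tab} compares it with our results.

Several ingredients of our proofs have earlier sources. Walks of length two underlie the similarity distance of \cite{LS}, and graphons are represented by distributions of spectral coordinates in \cite{Szegedy}. Averaging over marked nodes is the principle of subgraph networks \cite{Qian}, and adding noise to gain stability is randomized smoothing \cite{Cohen}. The entropy bound for conditioned product measures is familiar from parallel repetition \cite{Raz}. Our obstructions use Enflo's cube argument \cite{Enflo} and the Fourier method of Khot and Naor \cite{KN}, combined with a parity twist in the spirit of \cite{CFI}. Graphons that are hard to approximate in cut norm were constructed in \cite{CF,KV}.

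\begin{table}[ht]
\centering\small
\caption{Output distance guaranteed for all pairs at cut distance at least $\epsilon$, uniformly in the graph sizes.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Source & Output space & Stability & Achieved & Cannot be exceeded\\
\midrule
\cite{BCLSV,Lovasz} (no signal) & Hilbert & $\dc$ & $\exp(-\exp(C/\epsilon^{2}))$ & \\
Theorem~\ref{thm:exp} & Hilbert & $\dc^{\theta}$, $\theta>1/2$ & $\exp(-C/\epsilon^{2})$ & $\exp(-c_\theta/\epsilon^{2})$\\
Theorem~\ref{thm:poly} & Hilbert & $\dc^{1/2}$ & $\epsilon^{3+o(1)}$ & $\epsilon^{2-o(1)}$\\
Theorem~\ref{thm:poly} & $L^1$ & $\dc$ & $\epsilon^{6+o(1)}$ & $\epsilon^{4-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

We write $[n]=\{1,\ldots,n\}$, and $\lambda$ for the Lebesgue measure on $[0,1]$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. We put $L_\epsilon=\log(10/\epsilon)$. The total variation distance of two densities is $\TV(p,q)=\frac12\norm{p-q}_1$. As output spaces, $L^1$ and $L^2$ are the Lebesgue spaces of $\RR$, or isometric copies of them. An operator norm is written without a subscript.

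\subsection{The graphon-signal space}

A \emph{graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$. A \emph{graphon-signal} is a pair $\Gamma=(W,f)$, where $f:[0,1]\to[-1,1]$ is measurable. Another bound on the signal would only change our constants. A finite graph-signal is identified with the step graphon-signal that gives each node an interval of equal length. The cut norms of a kernel and of a signal are
\[
\norm{D}_\square=\sup_{B,B'}\Big|\int_{B\times B'}D\Big|,\qquad \norm{f}_\square=\sup_B\Big|\int_Bf\Big|,
\]
and $\norm f_\square\le\norm f_1\le2\norm f_\square$. The \emph{cut distance} is
\[
\dc\big((W,f),(V,g)\big)=\inf_\phi\big(\norm{W-V^\phi}_\square+\norm{f-g^\phi}_\square\big),
\]
where $\phi$ ranges over the measure preserving bijections between co-null subsets of $[0,1]$, $V^\phi(x,y)=V(\phi(x),\phi(y))$ and $g^\phi=g\circ\phi$. Let $\cG$ be the space of graphon-signals modulo distance zero. Its diameter is at most $3$. By \cite[Theorem 3.6]{Levie}, $\cG$ is compact, and the least number $\kappa(\epsilon)$ of $\epsilon$-balls that cover it satisfies
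\begin{equation}\label{eq:cover}
\log\kappa(\epsilon)\le\exp(C/\epsilon^2).
\end{equation}

\subsection{Linear message passing}

A message passing layer with normalized sum aggregation, in which each node transmits its own feature, is the self-adjoint operator
\[
(Wh)(x)=\int_0^1W(x,y)h(y)\,dy=\ip{W_x}{h},\qquad W_x:=W(x,\cdot).
\]
Its Hilbert--Schmidt norm on $L^2[0,1]$ is at most $1$. Products of kernels are always operator products. Thus $W^2(x,y)$ and $W^3(x,y)$ are the densities of walks of lengths two and three from $x$ to $y$.

\subsection{Type of a Banach space}\label{sec:type}

A Banach space $\cB$ has \emph{type} $p\in(1,2]$ if there is $\tau$ such that $\EE\norm{\sum_i\sigma_iv_i}^p\le\tau^p\sum_i\norm{v_i}^p$ for all finite families $v_i\in\cB$, where the $\sigma_i$ are independent uniform signs. It has \emph{nontrivial type} if this holds for some $p>1$. The spaces $L^q$ with $1<q<\infty$ have nontrivial type, and $L^1$ does not.

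By \cite{IvHV}, type $p$ implies \emph{Enflo type} $p$: there is a constant $T_\cB$ such that for every $M$ and every $\Phi:\FF^M\to\cB$,
\begin{equation}\label{eq:enflo}
\EE\norm{\Phi(s)-\Phi(s+\mathbf 1)}^p\le T_\cB^p\sum_{i=1}^M\EE\norm{\Phi(s)-\Phi(s+e_i)}^p,
\end{equation}
where $s$ is uniform. A Hilbert space satisfies \eqref{eq:enflo} with $p=2$ and $T_\cB=1$ \cite{Enflo}. We also use three classical facts; see \cite{MS}. A normed space of dimension $n$ is $\sqrt n$-isomorphic to $\ell_2^n$ (John). An infinite-dimensional Banach space contains $2$-isomorphic copies of all $\ell_2^n$ (Dvoretzky). A Banach space without nontrivial type contains $2$-isomorphic copies of all $\ell_1^n$ (Pisier).

\section{Embeddings of the graphon-signal space}

In this section we define the encoder, state the embedding theorem, and bound what any other encoder can do. The proofs are deferred to the appendices.

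\subsection{The noisy walk encoder}

\begin{definition}
Let $m\ge2$ and $\Gamma=(W,f)$. Let $\Lambda=(x_1,\ldots,x_m)$ be independent uniform points of $[0,1]$. The \emph{record} $Z=(Z^{(0)},Z^{(2)},Z^{(3)})\in\RR^{m^2}$ has the entries
\[
Z^{(0)}_i=f(x_i)+\frac{\xi_i}{\sqrt m},\qquad Z^{(2)}_{ij}=W^2(x_i,x_j)+G_{ij},\qquad Z^{(3)}_{ij}=W^3(x_i,x_j)+H_{ij}\qquad(i<j),
\]
where all $\xi_i,G_{ij},H_{ij}$ are independent standard Gaussians, independent of $\Lambda$. The \emph{noisy walk encoder} maps $\Gamma$ to the density $p_m(\Gamma)\in L^1(\RR^{m^2})$ of $Z$.
\end{definition}

This is a graph neural network with marked nodes. Give each node $x$ its adjacency vector $(W(x,x_j))_{j\in[m]}$ to the marked nodes, apply two linear message passing layers, and read the features at the marked nodes. Each coordinate of $p_m(\Gamma)$ is a Gaussian function of these features and of the signal values, averaged over the marks.

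\begin{theorem}[Stability and separation]\label{thm:encoder}
There is an absolute constant $C_0$ such that for all $m\ge2$ and $\Gamma,\Gamma'\in\cG$:
\begin{enumerate}
\item[(a)] $\TV\big(p_m(\Gamma),p_m(\Gamma')\big)\le33\,m^{3/2}\,\dc(\Gamma,\Gamma')$.
\item[(b)] If $\TV\big(p_m(\Gamma),p_m(\Gamma')\big)\le1/2$, then $\dc(\Gamma,\Gamma')\le C_0\,m^{-1/4}\log^2m$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{ap:stab} and part (b) in Appendix~\ref{ap:sep}. What matters is that both bounds are polynomial in $m$ for the same statistic.

\begin{remark}
The law of the sampled $m$-node subgraph, on which graph limit theory is usually based, does not satisfy (a) with any polynomial factor. A typical graph on $n=\lfloor2^{m/4}\rfloor$ nodes is within cut distance $C/\sqrt n$ of the constant graphon $1/2$. Its sample takes at most $n^m$ values, whereas the sample of the constant graphon is uniform on $2^{m(m-1)/2}$ graphs. Hence the Lipschitz constant of this law is at least $c\,2^{m/8}$ for $m\ge4$.
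\end{remark}

\subsection{The embedding theorem}

Concatenating weighted copies of $p_2,p_4,p_8,\ldots$ gives one map that works at all scales.

\begin{theorem}[Bi-H\"older embedding]\label{thm:main}
There is a map $\Psi:\cG\to L^1$, with nonnegative values, such that for all $\Gamma,\Gamma'$ at cut distance $\delta>0$,
\[
c\,\frac{\delta^6}{L_\delta^{14}}\le\norm{\Psi(\Gamma)-\Psi(\Gamma')}_1\le\delta
\qquad\text{and}\qquad
c\,\frac{\delta^3}{L_\delta^{7}}\le\big\|\sqrt{\Psi(\Gamma)}-\sqrt{\Psi(\Gamma')}\big\|_2\le\delta^{1/2}.
\]
\end{theorem}

In particular, the graphon-signal space, and with it the classical graphon space, is bi-H\"older equivalent to a subset of Hilbert space. The cut distance is defined by a minimum over alignments of a maximum over cuts. Up to a power, it can be replaced by the norm of a difference of two vectors, each of which is computed from one graph alone. The proof is in Appendix~\ref{ap:emb}.

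\subsection{Limits on separation}

The next quantity optimizes over all maps, so upper bounds on it apply to every architecture.

\begin{definition}
For a Banach space $\cB$ and $0<\theta\le1$, the \emph{separation modulus} is
\[
\sep_\cB^\theta(\epsilon)=\sup_\Phi\ \inf\big\{\norm{\Phi(\Gamma)-\Phi(\Gamma')}\ :\ \dc(\Gamma,\Gamma')\ge\epsilon\big\},
\]
where $\Phi:\cG\to\cB$ ranges over the maps with $\norm{\Phi(\Gamma)-\Phi(\Gamma')}\le\dc(\Gamma,\Gamma')^\theta$ for all $\Gamma,\Gamma'$. We write $\sep_\cB=\sep_\cB^1$.
\end{definition}

\begin{theorem}[The polynomial regime]\label{thm:poly}
For all sufficiently small $\epsilon$ and all $0<\theta\le1/2$,
\[
c\,\epsilon^6L_\epsilon^{-12}\le\sep_{L^1}(\epsilon)\le C\epsilon^4L_\epsilon,
\qquad
c\big(\epsilon^6L_\epsilon^{-12}\big)^\theta\le\sep^\theta_{L^2}(\epsilon)\le C\big(\epsilon^4L_\epsilon\big)^\theta.
\]
The lower bound for $L^1$ also holds for every Banach space without nontrivial type.
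\end{theorem}

\begin{theorem}[The exponential regime]\label{thm:exp}
Let $\cB$ satisfy \eqref{eq:enflo}, and let $1/p<\theta\le1$. For all $\epsilon$ below an absolute constant,
\[
\sep^\theta_\cB(\epsilon)\le2T_\cB\exp\big(-c\,(\theta-1/p)\,\epsilon^{-2}\big).
\]
If $\cB$ is infinite-dimensional, then also $\sep^\theta_\cB(\epsilon)\ge\exp(-C\epsilon^{-2})$.
\end{theorem}

The lower bounds are proved in Appendix~\ref{ap:emb}. The upper bounds are proved in Appendix~\ref{ap:obs}, using only finite simple bipartite graphs with zero signal. Together with Section~\ref{sec:type}, the theorems give the following classification.

\begin{corollary}\label{cor:class}
\begin{enumerate}
\item[(a)] For an infinite-dimensional Banach space $\cB$, we have $\sep_\cB(\epsilon)=\exp(-\Theta(\epsilon^{-2}))$ if $\cB$ has nontrivial type, and $\sep_\cB(\epsilon)\ge\epsilon^{6+o(1)}$ otherwise.
\item[(b)] There is a $\theta$-H\"older embedding of $\cG$ into Hilbert space with a H\"older inverse if and only if $\theta\le1/2$.
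\item[(c)] There is no bi-Lipschitz embedding of $\cG$ into $L^1$ or into Hilbert space.
\item[(d)] If $\dim\cB=n$, then $\sep_\cB(\epsilon)\le2\sqrt n\exp(-c/\epsilon^2)$. Hence a Lipschitz encoder with polynomial separation at scale $\epsilon$ needs output dimension $\exp(\Omega(\epsilon^{-2}))$, in any norm.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:cover}
The construction behind Theorem~\ref{thm:exp} also shows that \eqref{eq:cover} is tight: $\log\log\kappa(\epsilon)=\Theta(\epsilon^{-2})$. This estimate is asked for in \cite{Levie}. A similar packing underlies the minimax bound of \cite{KV}, so we regard it only as a by-product.
\end{remark}

\section{Applications to learning on graphs}

We next describe two consequences, which are proved in Appendix~\ref{ap:app}.

\subsection{A universal encoder with stable heads}

The generalization theorem of \cite{Levie} concerns the class of all Lipschitz functions on $\cG$. Suppose that one stable encoder is fixed in advance, and each task in this class has to be solved by a head on top of it. The Lipschitz constant of the head measures how much the encoder has obscured the task.

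\begin{corollary}\label{cor:head}
Let $\epsilon$ be sufficiently small, and let $\Psi$ be the map of Theorem~\ref{thm:main}. For every $1$-Lipschitz $F:\cG\to\RR$ there is $\psi:L^1\to\RR$, with Lipschitz constant at most $C\epsilon^{-5}L_\epsilon^{14}$, such that $|F-\psi\circ\Psi|\le\epsilon$ on $\cG$. In contrast, for every $1$-Lipschitz encoder into Hilbert space, there is a $1$-Lipschitz $F$ for which every such head has Lipschitz constant at least $\exp(c/\epsilon^2)$.
\end{corollary}

\subsection{Hashing in cut distance}

Locality-sensitive hashing is a standard tool for similarity search \cite{Charikar}. The following hash applies to unlabeled graph-signals of all sizes at once.

\begin{corollary}\label{cor:hash}
For sufficiently small $\epsilon$ there is a random map $h$ from $\cG$ to a finite set such that, with $K=C\epsilon^{-6}L_\epsilon^{12}$ and for all $\Gamma,\Gamma'$,
\[
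\PP\big(h(\Gamma)\ne h(\Gamma')\big)\le K\,\dc(\Gamma,\Gamma'),\qquad
\PP\big(h(\Gamma)\ne h(\Gamma')\big)\ge\tfrac13\ \text{ if }\ \dc(\Gamma,\Gamma')\ge\epsilon.
\]
Every random map with these two properties has $K\ge c\,\epsilon^{-4}/L_\epsilon$.
\end{corollary}

\section{Discussion}

We showed that one network can be both stable and polynomially separating in cut distance, on graphs of all sizes, and we identified the output spaces in which this is possible. For the cut distance, the bi-Lipschitz correspondence with Euclidean features suggested in \cite{Morris} does not exist, but a bi-H\"older one does.

The optimal exponent for $L^1$ is not determined: we only prove that it lies in $[4,6]$. The gap has a definite origin. Our alignment argument pays for a net of linear maps with about $\epsilon^{-4}$ parameters, whereas our obstruction uses a group of translations with only about $\epsilon^{-2}$ generators. There are two further limitations. Drawing one record is cheap, but we do not claim that the density $p_m$ or the hash can be computed in polynomial time. Also, like the cut distance itself, the results are informative only for dense graphs.

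\appendix

\section{Basic facts}\label{ap:basic}

\subsection{Cut norm and couplings}

Let $D$ be a bounded kernel. Then $|\ip{a}{Db}|\le\norm D_\square$ for functions $a,b$ with values in $[0,1]$, and hence $\norm{Db}_1\le4\norm D_\square\norm b_\infty$ for bounded $b$ \cite[Section 8.2]{Lovasz}. Grothendieck's inequality, whose constant is less than $2$, gives the vector-valued version (see \cite{AN}): if $u$ maps $[0,1]$ measurably into the unit ball of a separable Hilbert space, then
\begin{equation}\label{eq:groth}
\int\Big\|\int D(x,y)u(y)\,dy\Big\|\,dx\le8\norm D_\square.
\end{equation}

\begin{lemma}\label{lem:coupling}
Let $\pi$ be a probability measure on $[0,1]^2$ with both marginals equal to $\lambda$. Then
\[
\dc\big((W,f),(V,g)\big)\le\sup_{B,B'\subset[0,1]^2}\Big|\int_B\int_{B'}\big(W(x,x')-V(y,y')\big)\,d\pi(x',y')\,d\pi(x,y)\Big|+\int|f(x)-g(y)|\,d\pi.
\]
\end{lemma}

\begin{proof}
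Both sides are continuous under $L^1$ perturbations of $W,V,f,g$. We may thus assume that all four are step functions on intervals $I_1,\ldots,I_n$. Choose an interval exchange $\phi$ that maps a part of $I_k$ of measure $\pi(I_k\times I_l)$ into $I_l$, for all $k,l$. Then $W-V^\phi$ and $f-g^\phi$ are step functions with the same cell masses and values as the corresponding differences on $([0,1]^2,\pi)$. They therefore have the same cut norms and $L^1$ norms.
\end{proof}

\subsection{Probabilistic inequalities}

For probability densities $p,q$ we use the standard bounds
\begin{equation}\label{eq:hell}
\TV(p,q)^2\le\norm{\sqrt p-\sqrt q}_2^2\le\min\{\norm{p-q}_1,\ \mathrm{KL}(p\,\|\,q)\}.
\end{equation}

\begin{lemma}\label{lem:cond}
Let $x_1,\ldots,x_m$ be independent uniform points, and $\cE$ any event of positive probability on the same probability space. Let $\alpha$ be the average over $i\in[m]$ of the law of $x_i$ given $\cE$. For every bounded measurable $\varphi$,
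\[
\Big|\int\varphi\,d\alpha-\int\varphi\,d\lambda\Big|^2\le\frac2m\,\log\frac1{\PP(\cE)}\,\int\varphi^2\,d(\alpha+\lambda).
\]
\end{lemma}

\begin{proof}
The conditional law of $(x_1,\ldots,x_m)$ has density at most $1/\PP(\cE)$. Relative entropy with respect to a product measure is superadditive, and it is convex. Hence $\mathrm{KL}(\alpha\,\|\,\lambda)\le m^{-1}\log(1/\PP(\cE))$. With $p=d\alpha/d\lambda$, write $p-1=(\sqrt p-1)(\sqrt p+1)$, and apply the Cauchy--Schwarz inequality and \eqref{eq:hell}.
\end{proof}

Finally, let $H$ be a symmetric matrix with zero diagonal and independent standard Gaussian entries above it. For a fixed orthogonal projection $P$ of rank $k$,
\begin{equation}\label{eq:gauss}
\EE\norm{PHP}\lesssim\sqrt k.
\end{equation}
Indeed, $\ip{u}{Hu}$ is a centered Gaussian of variance at most $2$ for a unit vector $u$. The norm is at most twice the maximum of $|\ip{u}{Hu}|$ over a $1/4$-net of the unit sphere of $\ran P$, and such a net needs at most $9^k$ points.

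\section{Stability of the encoder}\label{ap:stab}

In this appendix we prove Theorem~\ref{thm:encoder}(a). Let $\Gamma=(W,f)$, $\Gamma'=(V,g)$ and $D=W-V$. Use the same points $\Lambda$ for both records. For a kernel $R$, put
\[
N(R)=\EE\Big(\sum_{i\ne j}R(x_i,x_j)^2\Big)^{1/2}.
\]
This is a seminorm that is invariant under transposition. The total variation distance between two Gaussians with identity covariance is at most the Euclidean distance between their means. Conditioning on $\Lambda$, and multiplying $Z^{(0)}$ by $\sqrt m$, we get
\begin{equation}\label{eq:tv}
\TV\big(p_m(\Gamma),p_m(\Gamma')\big)\le N(W^2-V^2)+N(W^3-V^3)+m^{3/2}\norm{f-g}_1.
\end{equation}
Splitting the sum into rows, and using Jensen's inequality given $x_i$,
\[
N(R)\le\sum_i\EE\Big(\sum_{j\ne i}R(x_i,x_j)^2\Big)^{1/2}\le m^{3/2}\int\norm{R(x,\cdot)}_2\,dx.
\]
If $B$ is a graphon, then \eqref{eq:groth} with $u(y)=B_y$ gives $N(BD)=N(DB)\le8m^{3/2}\norm D_\square$. Moreover, $|(VDW)(x,y)|=|\ip{V_x}{DW_y}|\le\norm D_\square$. Now
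\[
W^2-V^2=DW+VD,\qquad W^3-V^3=DW^2+VDW+V^2D,
\]
and $W^2,V^2$ are graphons. So the right side of \eqref{eq:tv} is at most $m^{3/2}(33\norm D_\square+2\norm{f-g}_\square)$. The density $p_m(V,g)$ is unchanged by measure preserving bijections, and taking the infimum over them proves (a). In particular, $p_m$ is well defined on $\cG$. \qed

\section{Separation by the encoder}\label{ap:sep}

In this appendix we prove Theorem~\ref{thm:encoder}(b). Throughout it, $\epsilon=m^{-1/4}$, and $A\approx B$ means $\norm{A-B}\lesssim\epsilon$. We take Borel representatives of all graphon-signals.

\subsection{Decoding a record}

Define the sampling operator $S:L^2[0,1]\to\RR^m$ by $(Sh)_i=m^{-1/2}\ip{W_{x_i}}{h}$. Then
\[
(SS^*)_{ij}=\frac{W^2(x_i,x_j)}m,\qquad(SWS^*)_{ij}=\frac{W^3(x_i,x_j)}m,\qquad S^*S=\frac1m\sum_iW_{x_i}\otimes W_{x_i}.
\]
Write the polar decomposition as $S=TU$, where $T=(SS^*)^{1/2}$ and $U$ is a partial isometry from $(\ker S)^\perp$ onto $\ran T$. Put $A=UWU^*$. We first show that the record nearly determines the matrices $T$ and $A$.

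\begin{lemma}\label{lem:decode}
There are matrix-valued functions $\hat T,\hat A$ on $\RR^{m^2}$, which do not depend on $\Gamma$, such that with probability at least $9/10$,
\[
\norm{S^*S-W^2}\lesssim\epsilon^2,\qquad\hat T(Z)\approx T,\qquad\hat A(Z)\approx A,\qquad\frac1m\sum_i|Z_i^{(0)}-f(x_i)|\lesssim\epsilon.
\]
\end{lemma}

\begin{proof}
View $Z^{(2)},Z^{(3)},G,H$ as symmetric matrices with zero diagonal. The operator $S^*S$ is an average of $m$ independent operators with mean $W^2$ and Hilbert--Schmidt norm at most $1$. Hence $\EE\norm{S^*S-W^2}\le m^{-1/2}=\epsilon^2$. The matrix $Z^{(2)}/m-T^2$ equals $G/m$ up to a diagonal matrix of norm at most $1/m$, and $\EE\norm{G/m}\lesssim\epsilon^2$ by \eqref{eq:gauss}. By Markov's inequality, there is an absolute constant $K\ge1$ such that, with probability at least $19/20$, the claim on the signal holds and
\[
\norm{S^*S-W^2}\le K\epsilon^2,\qquad\norm{Z^{(2)}/m-T^2}\le K\epsilon^2.
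\]
We work on this event. Let $R=(Z^{(2)}/m+2K\epsilon^2I)^{1/2}$, let $P$ be the spectral projection of $R^2$ on $[4K\epsilon^2,\infty)$, and define
\[
\hat T=R,\qquad\hat A=PR^{-1}\,\frac{Z^{(3)}}m\,R^{-1}P.
\]
(Set both to zero for records in which the matrix under the root is not positive definite.) We have
\begin{equation}\label{eq:RT}
T^2+K\epsilon^2I\preceq R^2\preceq T^2+3K\epsilon^2I.
\end{equation}
The square root is operator monotone, so $T\preceq R\preceq T+\sqrt{3K}\epsilon I$, and $\hat T\approx T$. Also $\norm{R^{-1}}\le1/\epsilon$, and $Y=R^{-1}T$ is a contraction. Next,
\[
A^2\preceq UW^2U^*\preceq US^*SU^*+K\epsilon^2I=T^2+K\epsilon^2I\preceq R^2,
\]
so $R^{-1}A$ is a contraction as well. The identity
\[
(Y-I)R=R^{-1}(T^2-R^2)-Y(T-R)
\]
shows that $(Y-I)R\approx0$. Multiplying on the right by $R^{-1}A$ gives $YA\approx A$. Since $SWS^*=TAT$, we obtain
\[
R^{-1}SWS^*R^{-1}=YAY^*\approx AY^*=(YA)^*\approx A.
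\]
Moreover, $\norm{(I-P)A}\le\norm{(I-P)R}\lesssim\epsilon$, so $PAP\approx A$. The matrix $Z^{(3)}/m-SWS^*$ equals $H/m$ up to a diagonal matrix of norm at most $1/m=\epsilon^4$. As $P$ commutes with $R$, it follows that
\[
\norm{\hat A-A}\lesssim\epsilon+\epsilon^2\norm{PHP}.
\]
By \eqref{eq:RT}, $PT^2P\succeq K\epsilon^2P$. Since $\operatorname{tr}T^2\le1$, the rank of $P$ is at most $\epsilon^{-2}$. The matrix $H$ is independent of $(\Lambda,G,\xi)$, which determine $P$ and the event above. By \eqref{eq:gauss} and Markov's inequality, $\norm{PHP}\lesssim1/\epsilon$ with conditional probability at least $19/20$. Then $\hat A\approx A$.
\end{proof}

\subsection{From equal records to an operator alignment}

Let $\Gamma=(W,f)$ and $\Gamma'=(V,g)$ satisfy $\TV(p_m(\Gamma),p_m(\Gamma'))\le1/2$. Denote the sample points of $\Gamma'$ by $y_1,\ldots,y_m$, and its operators by $S',T',U',A'$. Couple the two experiments so that the records coincide with probability at least $1/2$. Let $\cE$ be the event that they coincide and that the conclusion of Lemma~\ref{lem:decode} holds for both. Then $\PP(\cE)\ge1/4$.

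\begin{lemma}\label{lem:align}
On $\cE$, the contraction $Q=U'^*U$ of $L^2[0,1]$ satisfies
\[
S\approx S'Q,\qquad QW\approx VQ,\qquad QQ^*V\approx V.
\]
Moreover, $\frac1m\sum_i|f(x_i)-g(y_i)|\lesssim\epsilon$, and for all $h$,
\begin{equation}\label{eq:SW}
\norm{Sh}\le\norm{Wh}+C\epsilon\norm h,\qquad\norm{S'h}\le\norm{Vh}+C\epsilon\norm h.
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:decode} gives the last two claims, and also $T\approx T'$ and $A\approx A'$. Since $S'U'^*=T'$, we have $S=TU\approx T'U=S'Q$.

The projection $N=I-U^*U$ satisfies $SN=0$, so $\norm{WN}^2=\norm{N(W^2-S^*S)N}\lesssim\epsilon^2$. Hence $W\approx WU^*U$, which gives $UW\approx AU$ and $U^*AU\approx W$. The same holds for $V$. Therefore
\[
QW\approx U'^*AU\approx U'^*A'U\approx VQ,\qquad QQ^*V\approx QWQ^*=U'^*AU'\approx U'^*A'U'\approx V.\qedhere
\]
\end{proof}

\subsection{From an operator alignment to a coupling}

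The operator $Q$ depends on the samples, and conditioning on it biases them. We therefore reveal $Q$ one spectral scale at a time. Large eigenvalues are sensitive to bias but need little information, and small eigenvalues need more information but tolerate more bias.

\paragraph{Step 1: discretization.}
Let $J=\lceil\log_2(1/\epsilon)\rceil$. Let $P_j$ and $P_j'$ be the spectral projections of $W$ and $V$ on the eigenvalues of modulus greater than $2^{-j}$. Their ranks are at most $4^j$, and $P_0=0$. For $j\in[J]$, put $\Pi_j=P_j-P_{j-1}$, and note that $\epsilon\le2^{1-j}$.

On $\cE$, let $X=(I-P'_{j+1})Q\Pi_j$. Then $XW-VX=(I-P'_{j+1})(QW-VQ)\Pi_j\approx0$. Since $\norm{XW}\ge2^{-j}\norm X\ge2\norm{VX}$, we get $VX\approx0$. That is,
\[
VQ\Pi_j\approx VP'_{j+1}Q\Pi_j.
\]
Fix an $\epsilon$-net $\cN_j$, in operator norm, of the set of contractions from $\ran\Pi_j$ to $\ran P'_{j+1}$. We extend these maps by zero on $(\ran\Pi_j)^\perp$. By the volume bound, we can take $\log|\cN_j|\le4^{2j+1}\log(3/\epsilon)$. Let $q_j\in\cN_j$ be the first element within distance $\epsilon$ of $P'_{j+1}Q\Pi_j$, and put $q_{\le j}=q_1+\cdots+q_j$.

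We have $Vq_j\approx VQ\Pi_j\approx QW\Pi_j$. Thus $\norm{V(QP_j-q_{\le j})}\lesssim J\epsilon$, and trivially $\norm{QP_j-q_{\le j}}\le J+1$. Also $VQ(I-P_J)\approx QW(I-P_J)\approx0$. Using $S\approx S'Q$ and \eqref{eq:SW}, we obtain on $\cE$, for every $j\in[J]$,
\begin{align}
\norm{SP_j-S'q_{\le j}}&\lesssim J\epsilon,\label{eq:a}\\
\norm{W\Pi_j}+\norm{S\Pi_j}+\norm{Vq_j}+\norm{S'q_j}&\lesssim2^{-j},\label{eq:b}\\
\norm{VQ-Vq_{\le J}}&\lesssim J\epsilon.\label{eq:c}
\end{align}

\paragraph{Step 2: conditioning.}
For each $j$, the value of $(q_1,\ldots,q_j)$ splits $\cE$ into at most $n_j=\prod_{l\le j}|\cN_l|$ cells. The cells of probability less than $1/(8Jn_j)$, over all $j\in[J]$, have total probability at most $1/8<\PP(\cE)$. Choose an outcome in $\cE$ that lies in none of them. From now on, $Q,q_1,\ldots,q_J$ denote the fixed values at this outcome, and $\cE_j$ denotes its cell at level $j$. Then
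\begin{equation}\label{eq:ent}
\frac1m\log\frac1{\PP(\cE_j)}\lesssim16^jJ\epsilon^4,
\end{equation}
and \eqref{eq:a} and \eqref{eq:b} hold throughout $\cE_j$ with these fixed operators.

Let $\pi_j$ be the average over $i\in[m]$ of the law of $(x_i,y_i)$ given $\cE_j$, and let $\alpha_j,\beta_j$ be its marginals. Define bounded maps into the finite-dimensional space $E=\ran P_J$ by
\[
u(x)=P_JW_x,\qquad w(y)=q_{\le J}^*V_y.
\]
For $h\in E$ we have $\ip{h}{P_ju(x)}=(WP_jh)(x)$ and $\ip{h}{P_jw(y)}=(Vq_{\le j}h)(y)$. So, for $\norm h\le1$, Lemma~\ref{lem:align}, \eqref{eq:a} and \eqref{eq:b} give
\begin{gather}
\int\ip{h}{P_j(u(x)-w(y))}^2\,d\pi_j\lesssim J^2\epsilon^2,\qquad\int|f(x)-g(y)|\,d\pi_j\lesssim\epsilon,\label{eq:d}\\
\int\ip{h}{\Pi_ju}^2\,d(\lambda+\alpha_j)+\int\ip{h}{\Pi_jw}^2\,d(\lambda+\beta_j)\lesssim4^{-j}.\label{eq:e}
\end{gather}
Replacing $h$ by $P_{j-1}h$ shows that \eqref{eq:d} also holds with $P_{j-1}$ in place of $P_j$, for the same measure $\pi_j$.

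\paragraph{Step 3: removing the bias.}
Let $\rho$ be a probability measure on the unit ball of $E$, and define the seminorm $|z|_\rho=\int|\ip hz|\,d\rho(h)$. Let $F:E\times[-1,1]\to\RR$ be $1$-Lipschitz for the pseudometric $|z-z'|_\rho+|t-t'|$, with $F(0,0)=0$. Write $F=F_0+\cdots+F_J$, where
\[
F_0(z,t)=F(0,t),\qquad F_j(z,t)=F(P_jz,t)-F(P_{j-1}z,t).
\]
Let $j\ge1$. Since $|F_j(z,t)|\le|\Pi_jz|_\rho$, Lemma~\ref{lem:cond}, \eqref{eq:ent} and \eqref{eq:e} give
\[
\Big|\int F_j(u,f)\,d(\lambda-\alpha_j)\Big|+\Big|\int F_j(w,g)\,d(\lambda-\beta_j)\Big|\lesssim4^j\sqrt J\,\epsilon^2\cdot2^{-j}\lesssim\sqrt J\,\epsilon.
\]
By the Lipschitz property and \eqref{eq:d},
\[
\Big|\int F_j(u,f)\,d\alpha_j-\int F_j(w,g)\,d\beta_j\Big|\le\int\Big(|P_j(u-w)|_\rho+|P_{j-1}(u-w)|_\rho+2|f-g|\Big)d\pi_j\lesssim J\epsilon,
\]
where $u,f$ are evaluated at $x$, and $w,g$ at $y$. The same two bounds hold for $F_0$, using $\pi_1$ and $|F_0|\le1$. Summing over $j$,
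\[
\Big|\int F(u,f)\,d\lambda-\int F(w,g)\,d\lambda\Big|\le\zeta:=CJ^2\epsilon.
\]
By Kantorovich--Rubinstein duality, for each $\rho$ the laws of $(u,f)$ and $(w,g)$ under $\lambda$ have a coupling of cost at most $\zeta$. The cost is affine and weakly continuous in each of $\rho$ and the coupling, and both range over compact convex sets. By the minimax theorem, one coupling works for all $\rho$. By disintegration, it lifts to a measure $\pi$ on $[0,1]^2$, with both marginals $\lambda$, such that
\begin{equation}\label{eq:pi}
\sup_{h\in E,\ \norm h\le1}\int|\ip{h}{u(x)-w(y)}|\,d\pi+\int|f(x)-g(y)|\,d\pi\le\zeta.
\end{equation}

\paragraph{Step 4: the cut norm.}
Let $B\subset[0,1]^2$, and let $a,b:[0,1]\to[0,1]$ be the densities of the two marginals of $\pi$ restricted to $B$. By \eqref{eq:pi}, the vector
\[
\int_B\big(u(x)-w(y)\big)\,d\pi=P_JWa-q_{\le J}^*Vb
\]
has norm at most $\zeta$. By \eqref{eq:c} and $\norm{(I-P_J)W}\le\epsilon$, we get $\norm{Wa-Q^*Vb}\lesssim\zeta$. The same holds for the densities $a',b'$ of a second set $B'$. By Lemma~\ref{lem:align}, consecutive terms of the list
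\[
\ip{a}{Wa'},\qquad\ip{a}{Q^*Vb'}=\ip{VQa}{b'},\qquad\ip{QWa}{b'},\qquad\ip{QQ^*Vb}{b'},\qquad\ip{Vb}{b'}
\]
differ by at most $C\zeta$. The difference between the first and the last term is the integral over $B\times B'$ in Lemma~\ref{lem:coupling}. That lemma now yields $\dc(\Gamma,\Gamma')\lesssim J^2\epsilon\lesssim m^{-1/4}\log^2m$. \qed

\section{Construction of the embeddings}\label{ap:emb}

For $0<\epsilon\le3$, let $m(\epsilon)\ge2$ be the least power of two with $C_0m^{-1/4}\log^2m<\epsilon$. By Theorem~\ref{thm:encoder}(b),
\begin{equation}\label{eq:m}
m(\epsilon)^{3/2}\lesssim\epsilon^{-6}L_\epsilon^{12},\qquad\TV\big(p_{m(\epsilon)}(\Gamma),p_{m(\epsilon)}(\Gamma')\big)>\tfrac12\quad\text{whenever }\dc(\Gamma,\Gamma')\ge\epsilon.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $\Psi(\Gamma)$ on the disjoint union of the spaces $\RR^{4^j}$, $j\ge1$, by letting its $j$-th component be
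\[
\frac{p_{2^j}(\Gamma)}{132\,j^2\,2^{3j/2}}.
\]
Theorem~\ref{thm:encoder}(a) and $\sum j^{-2}\le2$ give the upper bound in $L^1$. The lower bound follows from \eqref{eq:m} by keeping only the component with $2^j=m(\delta)$, for which $j\lesssim L_\delta$. Both bounds for $\sqrt\Psi$ follow by applying \eqref{eq:hell} to each component.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:poly}]
Let $m=m(\epsilon)$. For $L^1$, use $p_m/(66m^{3/2})$. For $L^2$, let $\delta=\dc(\Gamma,\Gamma')$. Since $2\theta\le1$,
\[
\big\|\sqrt{p_m(\Gamma)}-\sqrt{p_m(\Gamma')}\big\|_2^2\le2\min\{1,33m^{3/2}\delta\}\le2(33m^{3/2}\delta)^{2\theta}.
\]
The left side is at least $1/4$ when $\delta\ge\epsilon$, so a multiple of $\sqrt{p_m}$ works.

For a general space we need finitely many coordinates. The set $p_m(\cG)$ is compact in $L^1$. Hence there is a finite grid of cubes such that each of its elements is within $1/20$ of a function that is constant on each cube and zero elsewhere. Let $\bar p_m(\Gamma)$ be the vector of masses that $p_m(\Gamma)$ gives to the cubes and to the complement of their union. Taking masses is a contraction into $\ell_1^n$, and it is isometric on the functions just described. So $\bar p_m$ satisfies Theorem~\ref{thm:encoder}(a), and
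\begin{equation}\label{eq:finite}
\TV\big(\bar p_m(\Gamma),\bar p_m(\Gamma')\big)\ge\tfrac12-\tfrac1{10}>\tfrac13\quad\text{whenever }\dc(\Gamma,\Gamma')\ge\epsilon.
\end{equation}
A Banach space without nontrivial type contains a $2$-isomorphic copy of this $\ell_1^n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exp}]
This is a one-scale analogue of Bourgain's theorem \cite{Bourgain}. Let $\Gamma_1,\ldots,\Gamma_n$ be an $\epsilon/4$-net of $\cG$ with $n=\kappa(\epsilon/4)$, and put $\beta=(4/\epsilon)\log(100n)$. Let $r(\Gamma)$ be the probability vector with $r_i(\Gamma)$ proportional to $\exp(-\beta\dc(\Gamma,\Gamma_i))$.

If $\dc(\Gamma,\Gamma')=\delta$, then $|\log r_i(\Gamma)-\log r_i(\Gamma')|\le2\beta\delta$. Therefore
\[
\big|\sqrt{r_i(\Gamma)}-\sqrt{r_i(\Gamma')}\big|\le\beta\delta\max\big\{\sqrt{r_i(\Gamma)},\sqrt{r_i(\Gamma')}\big\},
\]
and $\sqrt r$ is $\sqrt2\beta$-Lipschitz into $\ell_2^n$. The net points at distance at least $\epsilon/2$ from $\Gamma$ carry mass at most $ne^{-\beta\epsilon/4}=1/100$. So $\delta\ge\epsilon$ implies $\TV(r(\Gamma),r(\Gamma'))\ge0.98$, and by \eqref{eq:hell} the square roots are at least $0.98$ apart. Finally, $\beta\le\exp(C/\epsilon^2)$ by \eqref{eq:cover}, $\delta\le3\delta^\theta$, and $\cB$ contains a $2$-isomorphic copy of $\ell_2^n$.
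\end{proof}

\section{Obstructions to separation}\label{ap:obs}

In this appendix we prove the upper bounds in Theorems~\ref{thm:poly} and~\ref{thm:exp}. Put $\eta=10^{-6}$, and let $d$ be the largest even integer with $\eta/\sqrt d\ge\epsilon$. Thus $d$ is large and of order $\epsilon^{-2}$. We write $|x|$ for the Hamming weight. A Hamming ball of radius $n/100$ in $\FF^n$ has at most $2^{n/10}$ points.

\subsection{Graphons from measures on the cube}

For a probability measure $\mu$ on $\FF^d$, define a bipartite step graphon $W_\mu$ as follows. It has a \emph{row} cell of mass $\mu(x)/2$ for each $x\in\FF^d$, and a \emph{column} cell of mass $1/(4d)$ for each $(j,t)\in[d]\times\FF$. The row $x$ is joined to the column $(j,t)$ exactly when $x_j=t$. The signal is zero, and we omit it. If $\mu$ has rational values, then $W_\mu$ is a finite simple graph.

Translating $\mu$ only permutes the cells, so it does not change the point $W_\mu\in\cG$. Let $\mathsf d(\mu,\nu)$ be the least value of $\EE|x-y|/d$ over couplings of $\mu$ and $\nu$. Aligning the rows by an optimal coupling, and bounding the cut norm by the $L^1$ norm, gives
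\begin{equation}\label{eq:near}
\dc(W_\mu,W_\nu)\le\mathsf d(\mu,\nu).
\end{equation}

\begin{lemma}\label{lem:far}
Let $M\ge d^3$. Let $\mu_i^0,\mu_i^1$, $i\in[M]$, be probability measures on $\FF^d$ whose $2M$ supports are pairwise at Hamming distance at least $d/100$. For $s\in\FF^M$, put $\mu_s=\frac1M\sum_i\mu_i^{s_i}$. Then for every probability measure $\nu$ on $\FF^d$, at most $2^{M/5}$ vectors $s$ satisfy $\dc(W_{\mu_s},W_\nu)<\eta/\sqrt d$.
\end{lemma}

\begin{proof}
For such an $s$, choose $V=W_\nu^\phi$ with $\norm{W_{\mu_s}-V}_\square<\eta/\sqrt d$. Let $h_j$ equal $1$ on the column $(j,0)$ of $W_{\mu_s}$, $-1$ on its column $(j,1)$, and $0$ elsewhere. Define $a,b:[0,1]\to\RR^d$ by
\[
a=4d\,(W_{\mu_s}h_j)_{j\in[d]},\qquad b=4d\,(Vh_j)_{j\in[d]}.
\]
Then $a=((-1)^{x_j})_j$ on the row $x$ of $W_{\mu_s}$, and $a=0$ on its columns. The $h_j$ have disjoint supports, so $\int|\ip{\sigma}{a-b}|\le16\eta\sqrt d$ for every sign vector $\sigma$. Averaging over $\sigma$, Khintchine's inequality $\EE|\ip\sigma z|\ge\norm z_2/\sqrt2$ gives
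\[
\int\norm{a-b}_2\le23\eta\sqrt d.
\]

The law of $b$ is determined by $\nu$ and $4d^2$ numbers in $[-1,1]$. These are the $d$ coordinates of $b$ on each of the $2d$ columns of $V$, and the numbers $4d\int_Bh_j$ for each column $B$ of $V$ and each $j$. On a row of $V$, each coordinate of $b$ is a sum of $d$ numbers of the second kind. Round all of these numbers toward zero to multiples of $\eta/d$. This changes $b$ by at most $\eta\sqrt d$ in Euclidean norm. It also sorts the vectors $s$ under consideration into at most $(3d/\eta)^{4d^2}\le2^{M/10}$ classes.

Let $s,s'$ be in the same class. The two laws of $a/\sqrt d$ are then within $48\eta$ in the Euclidean $1$-Wasserstein distance. Their common atom of mass $1/2$ at zero cancels in the dual formula for this distance. Rows $x,y$ give vectors at distance $2\sqrt{|x-y|/d}\ge|x-y|/d$. Hence $\mathsf d(\mu_s,\mu_{s'})\le96\eta$. On the other hand, the separation of the supports gives $\mathsf d(\mu_s,\mu_{s'})\ge|s-s'|/(100M)$. Thus $|s-s'|\le M/100$, and each class has at most $2^{M/10}$ elements.
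\end{proof}

\subsection{The exponential regime}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exp}]
Let $M=2^{d/2}$. Choose greedily $2M$ points of $\FF^d$ at pairwise distance at least $d/100$, and let the $\mu_i^t$ be the point masses at them. Given $\Phi:\cG\to\cB$ with H\"older exponent $\theta$ and constant $1$, write $\Phi(s)=\Phi(W_{\mu_s})$. By \eqref{eq:near}, changing one bit of $s$ changes $\Phi(s)$ by at most $M^{-\theta}$.

Let $s,s'$ be independent and uniform. Condition on the set of coordinates where they agree, and on the values there. On the remaining subcube they form a uniform antipodal pair, so \eqref{eq:enflo} yields
\[
\EE\norm{\Phi(s)-\Phi(s')}^p\le T_\cB^pM^{1-\theta p}.
\]
By Lemma~\ref{lem:far}, $\dc(W_{\mu_s},W_{\mu_{s'}})\ge\epsilon$ with probability at least $1/2$. Hence some such pair has $\norm{\Phi(s)-\Phi(s')}\le2T_\cB M^{1/p-\theta}$. Since $M\ge\exp(c/\epsilon^2)$, the claim follows.
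\end{proof}

By Lemma~\ref{lem:far} and a greedy choice, this family also contains at least $2^{4M/5}$ graphons at pairwise distance at least $\epsilon$. This proves Remark~\ref{rem:cover}.

\subsection{The polynomial regime}

We now take $M=d^3$, and replace the points by cosets of linear codes. The codes are chosen so that an invariant function can detect a certain large change of the graph only through Fourier characters of weight at least $c\,d^2/\log d$. Such characters are sensitive to very weak noise.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:poly}]
Put $k=\lfloor d/(4\log_2(M+1))\rfloor$. Choose vectors $w_1,\ldots,w_{d/2}$ and $\ell_1,\ldots,\ell_M$ independently and uniformly in $\FF^d$, and let $\cC=\{w_1,\ldots,w_{d/2}\}^\perp$. Consider two properties.
\begin{enumerate}
\item[(i)] Every nonzero word of $\cC$ has weight at least $d/100$.
\item[(ii)] Every nontrivial linear combination of the $w_j$ and at most $k$ of the $\ell_i$ has weight at least $d/100$.
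\end{enumerate}
By the union bound, (i) fails with probability at most $2^{d/10}2^{-d/2}$, and (ii) with probability at most $2^{d/2}(M+1)^k2^{d/10}2^{-d}\le2^{-3d/20}$. Fix vectors for which both hold. Then $|\cC|=2^{d/2}$, and
\[
\cC_i=\{t\in\cC:\ip{t}{\ell_i}=0\}
\]
has index two in $\cC$, with $\cC_i^\perp=\cC^\perp+\{0,\ell_i\}$. For $z=(z_1,\ldots,z_M)\in(\FF^d)^M$, let $\nu_z$ be the average over $i$ of the uniform measure on $z_i+\cC_i$.

Let $z\in(\FF^d)^M$ and $v\in\cC^M$ be uniform. Let $e\in(\FF^d)^M$ have independent bits, each equal to $1$ with probability $\tau=100/(kd)$. Take $z,v,e$ independent.

\emph{Far pairs.} With probability at least $1-M^22^{d/2+d/10-d}$, the cosets $z_i+\cC$ are pairwise at distance at least $d/100$. In that case, by (i), the uniform measures on the two cosets of $\cC_i$ inside $z_i+\cC$, for $i\in[M]$, satisfy the hypothesis of Lemma~\ref{lem:far}. Given $z$, the measure $\nu_{z+v}$ is $\mu_s$ for a uniform $s$. Hence
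\begin{equation}\label{eq:farprob}
\PP\big(\dc(W_{\nu_z},W_{\nu_{z+v}})\ge\epsilon\big)\ge\tfrac12.
\end{equation}

\emph{Near pairs.} By \eqref{eq:near}, $\dc(W_{\nu_z},W_{\nu_{z+e}})\le|e|/(Md)$, and this bound has mean $\tau$.

\emph{Comparison.} Let $\Phi$ map $\cG$ into a Hilbert space, with H\"older exponent $\theta\le1/2$ and constant $1$. Write $\Phi(z)=\Phi(W_{\nu_z})$, and expand
\[
\Phi(z)=\sum_{\chi\in(\FF^d)^M}\hat\Phi(\chi)(-1)^{\ip\chi z}.
\]
Suppose that $\hat\Phi(\chi)\ne0$. The function $\Phi$ is invariant under adding an element of $\cC_i$ to $z_i$. Thus $\chi_i\in\cC^\perp+b_i\ell_i$ for a unique $b=b(\chi)\in\FF^M$. It is also invariant under adding the same $t\in\cC$ to all $z_i$, since this translates $\nu_z$. Thus $\sum_ib_i\ell_i\in\cC^\perp$. If $b\ne0$, then (ii) forces $|b|>k$. By (ii) again, $|\chi_i|\ge d/100$ whenever $b_i=1$. So $b\ne0$ implies $|\chi|\ge kd/100=1/\tau$.

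The character $\chi$ is trivial on $\cC^M$ exactly when $b(\chi)=0$. By Parseval's identity,
\begin{align*}
\EE\norm{\Phi(z)-\Phi(z+v)}^2&=2\sum_{b(\chi)\ne0}\norm{\hat\Phi(\chi)}^2,\\
\EE\norm{\Phi(z)-\Phi(z+e)}^2&=2\sum_\chi\big(1-(1-2\tau)^{|\chi|}\big)\norm{\hat\Phi(\chi)}^2\ge\sum_{b(\chi)\ne0}\norm{\hat\Phi(\chi)}^2.
\end{align*}
Since $2\theta\le1$, Jensen's inequality and the bound for near pairs give
\[
\EE\norm{\Phi(z)-\Phi(z+v)}^2\le2\,\EE\norm{\Phi(z)-\Phi(z+e)}^2\le2\tau^{2\theta}.
\]
By \eqref{eq:farprob}, some pair at cut distance at least $\epsilon$ has images within $2\tau^\theta$. As $\tau\lesssim d^{-2}\log d\lesssim\epsilon^4L_\epsilon$, this proves the bound for $L^2$.

Finally, map $u\in L^1$ to the indicator function of the region between its graph and the horizontal axis. The squared $L^2$ distance between two such indicators is $\norm{u-u'}_1$. Hence $\sep_{L^1}(\epsilon)\le\sep^{1/2}_{L^2}(\epsilon)^2\le4\tau$.
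\end{proof}

\section{Proofs of the applications}\label{ap:app}

\begin{proof}[Proof of Corollary~\ref{cor:head}]
Let $K=C\epsilon^{-5}L_\epsilon^{14}$. By Theorem~\ref{thm:main}, $\dc(\Gamma,\Gamma')\le\epsilon+K\norm{\Psi(\Gamma)-\Psi(\Gamma')}_1$ for all $\Gamma,\Gamma'$. The function
\[
\psi(u)=\inf_{\Gamma'\in\cG}\big(F(\Gamma')+K\norm{u-\Psi(\Gamma')}_1\big)
\]
is $K$-Lipschitz and satisfies $F-\epsilon\le\psi\circ\Psi\le F$.

For a $1$-Lipschitz encoder into Hilbert space, Theorem~\ref{thm:exp} gives $\Gamma,\Gamma'$ at distance at least $3\epsilon$ whose images are within $\exp(-c/\epsilon^2)$. A head for $F=\dc(\cdot,\Gamma)$ must take values at least $\epsilon$ apart on these two images. Decreasing $c$ absorbs the factor $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hash}]
We use correlated sampling \cite{KT}: for a finite set, one can jointly define random elements $X_p$, one for each distribution $p$ on the set, such that $X_p$ has law $p$ and $\PP(X_p\ne X_q)\le2\TV(p,q)$. As for any coupling, also $\PP(X_p\ne X_q)\ge\TV(p,q)$. Take $h(\Gamma)=X_{\bar p_m(\Gamma)}$ with $m=m(\epsilon)$, and apply Theorem~\ref{thm:encoder}(a), \eqref{eq:m} and \eqref{eq:finite}.

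Conversely, map $\Gamma$ to the random one-hot vector of $h(\Gamma)$. This is a map into an $L^1$ space with distances $2\PP(h(\Gamma)\ne h(\Gamma'))$. The upper bound in Theorem~\ref{thm:poly}, whose proof applies to any $L^1$ space, gives $1/(3K)\lesssim\epsilon^4L_\epsilon$.
\end{proof}

\end{document}
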